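\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Sharp deviations with multiple unit roots]{Sharp moderate deviations in nearly unstable processes with multiple unit roots}
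\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact tail of the studentized OLS error (the Wald statistic) in an unstable or nearly unstable autoregression of order $p$, for every configuration of unit roots. If the unit roots are simple, the tail is equivalent to that of $\chi^2_p$, although the limit law is not $\chi^2_p$. Otherwise it is heavier: each unit root of multiplicity $m$ creates $\lfloor m^2/2\rfloor$ additional degrees of freedom. We also identify the logarithmic correction and the constant. For a double root at $1$ and $p=2$, for instance, the tail is equivalent to $\frac{2x}{9\ln^2x}\,\de^{-x/2}$. The result holds for sub-Gaussian noise, for thresholds up to a power of the sample size $n$, and for roots within $O(1/n)$ of their limits, on either side of the unit circle. The proof writes the tail as a volume in the space of parameters, which turns out to be carried by models in which half of the unit roots have become explosive.
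\end{abstract}

\maketitle

\section{Introduction and Assumptions}

Tests and confidence regions for an autoregression of order $p$ are usually built on the Wald statistic, the squared OLS error measured in the metric of the observed information. In the stable case it is asymptotically $\chi^2_p$. With unit roots, Chan and Wei \cite{CW88} showed that the limit is a functional of iterated integrals of Brownian motions which depends on the multiplicities. The double root had been treated by Hasza and Fuller \cite{HF}. When the roots are at distance $O(1/n)$ from the circle, the limits involve continuous-time autoregressions, see Chan and Wei \cite{CW87}, Jeganathan \cite{Jeg} and van der Meer \textit{et al.} \cite{MPZ}. These laws are mostly known through simulation. Abadir \cite{Aba} gave explicit formulas for the $t$-ratio of a simple root at $1$, and we claim no novelty for the limit law in that case. Larsson \cite{Lar} studied approximations of the related laws arising in cointegration.

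\smallskip

The theory of deviations has mainly been developed at some distance from the circle. Worms \cite{Wor} proved a moderate deviation principle for stable processes. In the mildly stationary regime of Phillips and Magdalinos \cite{PM}, such principles are due to Miao, Wang and Yang \cite{MWY} for $p=1$ and to Pro\"ia \cite{Pro} for any $p$, when the limiting eigenvalues are distinct. These results describe the logarithm of a tail probability. Equivalents of the probability itself, called Cram\'er-type or sharp moderate deviations, were obtained for $p=1$ by Fan and Shao \cite{FS} in the stable case and by Jiang, Wan and Yang \cite{JWY} in the explosive and mildly explosive Gaussian cases. Pro\"ia \cite[Sec. 2.3]{Pro} points to multiple unit roots as the main gap of the theory, and also asks about exponentially small neighborhoods of the circle and about its explosive side.

\smallskip

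We work in a framework containing these three situations. Multiplicity is known to change the rates of convergence, but studentization removes the rates. The question is then whether multiplicity leaves any trace in the deviations. We show that it leaves none on the logarithmic scale, that it changes the order of magnitude of the probabilities, and we compute this change exactly. To our knowledge, even the order of magnitude of the tail of the limit law was unknown for a multiple root. Our starting point is an integration of likelihood ratios over the parameter, an idea found in Woodroofe \cite{Woo} and Siegmund and Yakir \cite{SY}. In regular models, the integral is governed by a region where the information is almost constant. Here it is governed by polynomials whose roots split between two very different scales, and locating them is the main part of the work.

\smallskip

For $n\geq1$ and $1\leq t\leq n$, let
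\[
X_{n,t}=\theta_n^{T}\Phi_{n,t-1}+\veps_t,\qquad \Phi_{n,t}=(X_{n,t},\dots,X_{n,t-p+1})^T,\qquad \Phi_{n,0}=0,
\]
and let $A_n$ be the companion matrix of $\theta_n\in\dR^p$. Denote by $\wh\theta_n$ the OLS estimator and by $\wh\sigma_n^2$ the mean of the $n$ squared residuals. The Wald statistic is
\[
W_n=\frac{(\wh\theta_n-\theta_n)^T\,S_{n-1}\,(\wh\theta_n-\theta_n)}{\wh\sigma_n^2}\qquad\text{where}\qquad S_{n-1}=\sum_{t=1}^n\Phi_{n,t-1}\Phi_{n,t-1}^T,
\]
with $W_n=0$ when this is undefined.

\subsection{Hypotheses}
\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The $\veps_t$ are i.i.d., centered, of variance $\sigma^2>0$, and $\dE[\exp(c\,\veps_1^2)]<\infty$ for some $c>0$.
\item\label{H2} \textit{Limiting matrix}. $A_n$ converges to a matrix $A$ of spectral radius at most $1$.
\item\label{H3} \textit{Near instability}. For each eigenvalue $\zeta$ of $A$ with $|\zeta|=1$ and multiplicity $m_\zeta$, the $m_\zeta$ eigenvalues of $A_n$ closest to $\zeta$ are $\zeta+O(1/n)$.
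\end{enumerate}

\subsection{Comments on the hypotheses}
Hypothesis \ref{H1} is the integrability condition of \cite{Pro}. Nothing is assumed on the multiplicities. Hypothesis \ref{H3} covers fixed unstable models, exponential neighborhoods of the unit roots, and local-to-unity models on both sides of the circle. A stationary solution need not exist, so the process is started at zero.

Let $\cZ$ be the set of distinct eigenvalues of $A$ with modulus $1$ and non-negative imaginary part. We put $\beta_\zeta=1$ if $\zeta=\pm1$ and $\beta_\zeta=2$ otherwise, so that $\beta_\zeta$ accounts for the conjugate root. The number of stable eigenvalues is $p_0=p-\sum_{\zeta\in\cZ}\beta_\zeta m_\zeta$.

\section{Main results}

We first define the constants. We then state the theorem for $W_n$ and its continuous-time counterpart, and work out some examples.

\subsection{Sharp moderate deviations}
Let $\dF=\dR$ if $\beta=1$ and $\dF=\dC$ if $\beta=2$. Let $\cP_m$ be the set of monic polynomials of degree $m$ over $\dF$, with the Lebesgue measure $\dd b$ on the coefficients. The roots of $b$ are written $\lambda_j$, and
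\[
\dd\lambda=\prod_{i<j}|\lambda_i-\lambda_j|^{-\beta}\,\dd b .
\]
For $\beta=2$ this is the Lebesgue measure on unordered roots. For $\beta=1$ it is length for each real root and twice the area for each conjugate pair. We call $b\in\cP_h$ stable if all its roots have negative real part, and we then set
\begin{equation}\label{KD}
K(b)=\frac{\beta}{2\pi}\int_\dR\Big|\frac{(i\omega)^h}{b(i\omega)}-1\Big|^2\dd\omega,\qquad D^-(b)=\det\Big(\frac{-\beta}{\lambda_i+\bar\lambda_j}\Big)^{\beta/2}.
\end{equation}
For integers $h,k\geq0$ and $k'=\lfloor\beta k/2\rfloor$, define
\begin{align*}
J_\beta(h,k)&=(2\pi)^{-\beta h/2}\int_{b\in\cP_h\text{ stable}}|b(0)|^{\beta k}\,\de^{-K(b)/2}\,D^-(b)\,\dd\lambda,\\
I_\beta(h,k)&=\frac{1}{2^{k-k'}\,k'!\,(2\pi)^{k'}}\int_{\dR^{k'}}\frac{\prod_{1\leq i<j\leq k}|t_i-t_j|^{2\beta}}{\prod_{j=1}^k(1+t_j^2)^{\beta(h+k)/2}}\,\dd t_1\cdots\dd t_{k'}.
\end{align*}
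When $\beta=1$, the list $t_1,\dots,t_{k'}$ is completed by $-t_1,\dots,-t_{k'}$, and by $0$ if $k$ is odd. An integral in dimension zero is the value of its integrand. Finally, let
\begin{equation}\label{Const}
\nu_{\beta,m}=\beta\Big\lfloor\frac{m^2}4\Big\rfloor+\Big\lceil\frac\beta2\Big\lfloor\frac m2\Big\rfloor\Big\rceil,\qquad
C_{\beta,m}=\sum_k\frac{I_\beta(m-k,k)\,J_\beta(m-k,k)}{(m-k+\frac12)^{\nu_{\beta,m}}}.
\end{equation}
The sum has the single term $k=\lfloor m/2\rfloor$, except when $\beta=1$ and $m\equiv3\pmod4$, where it has the two terms $k=(m\pm1)/2$. The proof shows that $0<C_{\beta,m}<\infty$.

\begin{thm}\label{Main}
There is $\gamma>0$, depending only on $p$, such that under \ref{H1}--\ref{H3}, for every sequence $x_n\to\infty$ with $x_n\leq n^\gamma$,
\[
\dP(W_n>x_n)\ \sim\ \frac{C_A}{(\ln x_n)^{\nu_A}}\ \dP\big(\chi^2_{p_A}>x_n\big),
\]
where
\[
p_A=p+\sum_{\zeta\in\cZ}\beta_\zeta\Big\lfloor\frac{m_\zeta^2}{2}\Big\rfloor,\qquad \nu_A=\sum_{\zeta\in\cZ}\nu_{\beta_\zeta,m_\zeta},\qquad C_A=\prod_{\zeta\in\cZ}C_{\beta_\zeta,m_\zeta}.
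\]
\end{thm}
\begin{proof} See Section \ref{SecDisc}. \end{proof}

The equivalent does not depend on the law of the noise, nor on the local parameters hidden in \ref{H3}, although the limit law of $W_n$ does depend on the latter. Taking $\gamma<\frac12$, the theorem also applies to the Gaussian likelihood ratio statistic $n\ln(1+W_n/n)$.

The core of the proof concerns the limit laws. Let $B$ be an $\dF$-valued Brownian motion on $[0,1]$ whose $\beta$ real coordinates are independent and standard. For a rational function $f$ vanishing at infinity, with inverse Laplace transform $\check f$, write $f\dot B(t)=\int_0^t\check f(t-u)\,\dd B_u$. For $a\in\cP_m$, the Wald statistic of the continuous-time autoregression $a(\partial)X=\dot B$ started at zero is
\[
W_a=\max_{b\in\cP_m}\Big\{2\re\int_0^1\bar Y\,\dd B-\int_0^1|Y|^2\,\dd t\ :\ Y=\frac{a-b}{a}\,\dot B\Big\}.
\]
The choice $a(z)=z^m$ gives the laws arising in \cite{CW88}.

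\begin{thm}\label{Cont}
As $x\to\infty$, uniformly for $a$ in bounded subsets of $\cP_m$,
\[
\dP(W_a>x)\ \sim\ \frac{C_{\beta,m}}{(\ln x)^{\nu_{\beta,m}}}\ \dP\big(\chi^2_{\beta(m+\lfloor m^2/2\rfloor)}>x\big).
\]
\end{thm}
\begin{proof} See Sections \ref{SecVol}--\ref{SecEnd}. \end{proof}

We check below that $C_{1,1}=C_{2,1}=1$. Theorem \ref{Main} therefore has the following consequence.

\begin{cor}
In the setting of Theorem \ref{Main}, the ratio $\dP(W_n>x_n)/\dP(\chi^2_p>x_n)$ tends to $1$ if all the unit eigenvalues of $A$ are simple, and to $+\infty$ otherwise.
\end{cor}

Thus, at small levels, the usual $\chi^2_p$ confidence ellipsoid has the announced error probability, in the sense of relative error, exactly when there is no multiple unit root.

\subsection{Some explicit examples}

\subsubsection{Simple roots}
For $\beta=1$ and $h=1$, write $b(z)=z+2t^2$ with $t>0$. Then $K=t^2$ and $D^-\dd\lambda=2\,\dd t$. For $\beta=2$ and $h=1$, the root is $-K\cos(\phi)\,\de^{i\phi}$ with $|\phi|<\pi/2$, and $D^-\dd\lambda=\dd K\,\dd\phi$. In both cases
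\[
J_\beta(1,k)=\big((2k)!/k!\big)^{\beta}.
\]
Hence $C_{\beta,1}=1$, and $\nu_{\beta,1}=0$.

\subsubsection{Double roots}
We have $I_1(1,1)=\frac12$, so $C_{1,2}=\frac49$ and $\nu_{1,2}=2$. For $X_t=2X_{t-1}-X_{t-2}+\veps_t$, the model of \cite{HF}, this gives
\[
\dP(W_n>x_n)\sim\frac{2\,x_n}{9\ln^2x_n}\,\de^{-x_n/2},\qquad\text{whereas}\qquad\dP(\chi_2^2>x_n)=\de^{-x_n/2}.
\]
For the seasonal polynomial $(1-z)(1-z^{12})$, of order $13$, the equivalent is $\frac49(\ln x_n)^{-2}\,\dP(\chi^2_{15}>x_n)$. A double pair of complex roots has $I_2(1,1)=\frac14$. It adds four degrees of freedom and a factor $\frac8{27}(\ln x_n)^{-3}$.

\subsubsection{A triple root}
For $\beta=1$ and $h=2$, write $b(z)=z^2+2t_1^2z+4t_1^2t_2^2$ with $t_1,t_2>0$. Then $K=t_1^2+t_2^2$ and $D^-\dd\lambda=4\,\dd t_1\dd t_2$, so $J_1(2,1)=4$. Moreover $I_1(2,1)=\frac12$, $I_1(1,2)=\frac18$ and $J_1(1,2)=12$. For the polynomial $(1-z)^3$ we obtain
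\[
\dP(W_n>x_n)\sim\Big(\frac{16}{125}+\frac49\Big)\frac{\dP(\chi^2_7>x_n)}{\ln^3x_n}.
\]

\subsection{Discussion and conclusion}
The exponent has a simple interpretation. The quantity $\de^{x/2}\,\dP(W_a>x)$ measures the number of statistically distinguishable models under which twice the log-likelihood ratio against $a$ is close to $x$. Move $m-k$ roots to the stable side, at a distance of order $x$. This divides the low frequencies of the path by $x^{m-k}$. Each of the $k$ other roots can then be made explosive, with a growth factor as large as $x^{m-k+1/2}$, before the likelihood ratio is affected. An explosive root is estimated with a precision inverse to its growth factor. It thus has about $x^{m-k+1/2}$ distinguishable positions, instead of $x^{1/2}$ for a regular parameter. The total gain is $x^{k(m-k)}$, whose maximum is $x^{\lfloor m^2/4\rfloor}$.

Some questions remain. We give no rate of convergence, and the logarithms suggest a slow one. We have not optimized $\gamma$. Finally, \ref{H3} excludes the mildly stationary regime of \cite{Pro}, and it would be interesting to know how the additional degrees of freedom disappear when the roots move away from the circle.

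\section{Technical proofs}

Until Section \ref{SecDisc}, $\beta$ and $m$ are fixed, $a$ lies in a bounded subset of $\cP_m$, and $x\to\infty$. All estimates are uniform in $a$, and the positive constants $c,C$ may change from line to line. We set
\[
d=\beta m,\qquad\kappa=\lfloor m^2/4\rfloor,\qquad N=\beta(m/2+\kappa),\qquad\ell=\lceil\ln^2x\rceil,
\]
and $v_j$ is the volume of the unit ball of $\dR^j$. A family of events holds \emph{with overwhelming probability} (w.o.p.) if the probabilities of their complements are $O(x^{-M})$ for every $M$, uniformly over the family.

\subsection{Some Gaussian tools}
We regard $\dot B$ as the standard white noise of the real Hilbert space $L^2([0,1],\dF)$. Then $f\dot B=T_f\dot B$, where $T_f$ is convolution by $\check f$ on $[0,1]$. If $f$ has no pole in $\{\re z\geq0\}$, then $\|T_f\|\leq\sup_\omega|f(i\omega)|$ and $\|T_f\|_\HS^2\leq C\int|f(i\omega)|^2\dd\omega$.

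We use the following standard facts freely. W.o.p., $\big|\|T\dot B\|-\|T\|_\HS\big|\leq\ell\|T\|$. W.o.p., a Gaussian polynomial of degree at most two is bounded by $\ell$ times its $L^2$ norm. For an adapted process $Y$, we have $\re\int_0^t\bar Y\dd B=\mathsf w(\int_0^t|Y|^2)$ for a real Brownian motion $\mathsf w$, and w.o.p.
\begin{equation}\label{BM}
|\mathsf w(q')-\mathsf w(q)|\leq\ell\sqrt{1+q'-q}\quad(0\leq q\leq q'\leq x^2),\qquad|\mathsf w(q)|\leq q/4\quad(q\geq x^2).
\end{equation}
Finally, Cauchy's determinant gives the distance in $L^2(\dR_+)$ from one exponential to the span of the others. For distinct $\lambda_j$ with positive real parts, it yields
\begin{equation}\label{Cauchy}
|y_j|\leq\sqrt{2\re\lambda_j}\ \prod_{i\neq j}\Big|\frac{\lambda_j+\bar\lambda_i}{\lambda_j-\lambda_i}\Big|\ \Big\|\sum_iy_i\,\de^{-\lambda_it}\Big\|_{L^2(\dR_+)}.
\end{equation}

The second part of the next lemma is the block argument of Simchowitz \textit{et al.} \cite{Sim}.

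\begin{lem}\label{Small}
\textup{(i)} For a Hilbert--Schmidt operator $T\neq0$, $\dP(\|T\dot B\|\leq\eta\|T\|_\HS)\leq2\eta$.

\textup{(ii)} For an interval of length $\tau$ in $[0,1]$ and an integer $M\geq1$, with probability at least $1-\de^{-cM}$, the integral of $|f\dot B|^2$ over this interval is at least $c\,\tau\int_0^{\tau/(2M)}|\check f|^2$.
\end{lem}
\begin{proof}
If $\|T\|_\HS=1$ and $s_i$ are the singular values of $T$, then
\[
\dE\exp\big(-\|T\dot B\|^2/(2\eta^2)\big)=\prod_i(1+s_i^2/\eta^2)^{-1/2}\leq\eta,
\]
and (i) follows from Markov's inequality. For (ii), cut the interval into $M$ equal blocks. Given the past, $f\dot B$ on a block is a known function plus the convolution of $\check f$ with the noise of the block. By (i) and Anderson's inequality, its squared norm exceeds $c\frac\tau M\int_0^{\tau/(2M)}|\check f|^2$ with conditional probability at least $\frac12$. A binomial bound concludes.
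\end{proof}

Let $X=\frac1a\dot B$. We identify $P(z)=\sum_{i=1}^mP_iz^{m-i}$, where $P_i\in\dF$, with a vector of $\dR^d$. Let $S$ be the real matrix of the quadratic form $P\mapsto\|P(\partial)X\|^2$, and $\Xi$ the vector of the linear form $P\mapsto\re\int\overline{P(\partial)X}\,\dd B$. Then $W_a=\Xi^TS^{-1}\Xi$.

\begin{lem}\label{Apriori}
There is an event $\cE$ with $\dP(\cE^c)\leq C\de^{-x}$ on which $W_a\leq3x$ and, for all $P$,
\begin{equation}\label{Sbounds}
c\sum_{i=1}^m|P_i|^2x^{1-2i}\leq\|P(\partial)X\|^2\leq Cx\sum_{i=1}^m|P_i|^2.
\end{equation}
\end{lem}
\begin{proof}
The upper bound follows from Gaussian concentration. For $0<\tau\leq1$, the polynomials $\tau^ma(z/\tau)$ stay in a compact set. By scaling, $f=P/a$ therefore satisfies $\int_0^\tau|\check f|^2\asymp\sum|P_i|^2\tau^{2i-1}$. Lemma \ref{Small}(ii) with $M=\lceil Cx\rceil$ gives the lower bound for each fixed $P$, outside an event of probability $\de^{-2x}$. Thanks to the upper bound, a net with $x^C$ points extends it to all $P$.

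Next, integrate the inequality $\dE\exp(P^T\Xi-\frac12P^TSP)\leq1$ against the Gaussian law of covariance $x^{2m+1}I_d$, as in the method of mixtures \cite{PLS}. On \eqref{Sbounds} we have $x^{-2m-1}I_d\leq S/x$, so the integral in $P$ is at least $x^{-C}\exp(W_a/(2+2/x))$. Hence the probability that \eqref{Sbounds} holds and $W_a>3x$ is at most $x^C\de^{-3x/2}$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{The tail as a volume}\label{SecVol}
For $b\in\cP_m$ with distinct roots $\lambda_j$, put $\mu_j=\re\lambda_j$ and
\[
u_j=\frac1{z-\lambda_j}\dot B,\qquad Y_b=\Big(\frac ab-1\Big)\dot B=\sum_{j=1}^mc_ju_j,\qquad c_j=\frac{a(\lambda_j)}{b'(\lambda_j)},
\]
\[
\Lambda_b=\|Y_b\|^2+2\re\int_0^1\bar Y_b\,\dd B,\qquad D_b=\det\Big(\int_0^1u_i\bar u_j\Big)^{\beta/2}.
\]
For a set $F$ of pairs $(b,B)$, with sections $F_b$, define
\[
\fm(F)=\int_{\cP_m}\dE[D_b\,\ind_{F_b}]\,\dd\lambda .
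\]

\begin{lem}\label{Vol}
For all $y\geq0$,
\begin{equation}\label{Key}
v_d\,\dE\big[(W_a-y)_+^{d/2}\big]=\int_{\{\Lambda>y\}}\de^{-\Lambda/2}\,\dd\fm.
\end{equation}
Moreover, there is a set $\cG$ on which $\max_j|\lambda_j|\leq Cx$ and such that, for every $F$,
\[
\fm(\{0<\Lambda\leq x+1\}\setminus\cG)\leq C\de^{-x/4},\qquad\fm(F\cap\cG)\leq x^C\sup_b\dP(F_b\cap\cG_b).
\]
\end{lem}
\begin{proof}
Let $\dP_b$ be the law of $\frac1b\dot B$. By Girsanov's theorem, $L_b=2\ln(\dd\dP_b/\dd\dP_a)$ is the expression maximized in the definition of $W_a$. For a given path, $\{b:L_b>y\}$ is thus an ellipsoid of volume $v_d(W_a-y)_+^{d/2}/\sqrt{\det S}$. For any set of paths $E$, Fubini's theorem and a change of measure give
\[
v_d\,\dE_a\big[(W_a-y)_+^{d/2}\ind_E\big]=\int\dE_b\big[\sqrt{\det S}\ \de^{-L_b/2}\,\ind_{\{L_b>y\}}\ind_E\big]\,\dd b.
\]
On the path $X=\frac1b\dot B$ we have $L_b=\Lambda_b$. Also, $u_j$ is obtained by applying the polynomial $b/(z-\lambda_j)$ to $X$, and these $m$ polynomials have determinant $\pm\prod_{i<j}(\lambda_i-\lambda_j)$. Hence $\sqrt{\det S}\,\dd b=D_b\,\dd\lambda$, and \eqref{Key} follows.

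Let $\cG=\{\Lambda_b>0,\ \frac1b\dot B\in\cE\}$, where $\cE$ is seen as a set of paths. Taking $E=\cE^c$ and $y=0$ bounds the first measure by $C\de^{x/2}\,\dE[W_a^{d/2}\ind_{\cE^c}]$. Lemma \ref{Apriori} shows that all moments of $W_a$ are bounded, so H\"older's inequality gives the first estimate. On $\cG$ we have $\|(a-b)(\partial)X\|^2\leq4W_a\leq12x$. By \eqref{Sbounds}, the coefficient of $z^{m-i}$ in $b$ is $O(x^i)$, so the roots are $O(x)$. The volume of this set of $b$ and $\det S$ are both at most $x^C$, which gives the second estimate.
\end{proof}

Fix $0<\delta\leq1$ and let $\cI=[x,x+\delta]$. Our goal is to prove that
\begin{equation}\label{Local}
\fm(\Lambda\in\cI)\ \sim\ \delta\,\frac{(2\pi)^{d/2}\,C_{\beta,m}}{(\ln x)^{\nu_{\beta,m}}}\,\frac{x^{N-1}}{2^N\,\Gamma(N)}.
\end{equation}
A contribution is called \emph{negligible} if it is $o(x^{N-1}(\ln x)^{-\nu_{\beta,m}})$. By Lemma \ref{Vol}, at a negligible cost we may assume that the roots are $O(x)$ and impose any property which holds w.o.p. uniformly in such $b$.

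\subsubsection{An anti-concentration bound}
The interval $\cI$ has relative length $1/x$. The next lemma recovers this factor, up to logarithms, without any condition on the roots. Let $b_s(z)=s^mb(z/s)$, whose roots are $s\lambda_j$.

\begin{lem}\label{Anti}
For every $b\in\cP_m$, $\int_{1/2}^1\dP(\Lambda_{b_s}\in\cI)\,\dd s\leq C\ell^7/x$. Consequently, for any $\psi\geq0$,
\begin{equation}\label{Hull}
\int\psi(b)\,\dP(\Lambda_b\in\cI)\,\dd\lambda\leq\frac{C\ell^7}x\int\sup_{1/2\leq s\leq1}\psi(b_s)\,\dd\lambda.
\end{equation}
\end{lem}
\begin{proof}
\textit{Step 1: enlarging the interval.} Let $f=a/b-1$ and $T=T_f$. We have $\Lambda_b=\|T\|_\HS^2+\sum\gamma_i(g_i^2-1)$, where the $g_i$ are independent standard Gaussians and the $\gamma_i$ are the eigenvalues of $(I+T)^*(I+T)-I$. Let $V$ be spanned by the eigenvectors of the $\ell$ largest positive eigenvalues, or of all the positive ones if there are fewer. Let $\xi$ be the projection of $\dot B$ on $V$ and
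\[
q=\|(I+T)\xi\|^2-\|\xi\|^2\geq0.
\]
Then $\Lambda_b-q$ is independent of $q$. If $V\neq0$, polar coordinates show that the density $\varrho$ of $q$ is such that $y^{1-\dim V/2}\varrho(y)$ is non-increasing. Thus $y\varrho(y)\leq\ell\,\dP(q\leq y)$. Conditioning on $\Lambda_b-q$ and splitting the range of $q$ dyadically, we get
\begin{equation}\label{Dyadic}
\dP(\Lambda_b\in\cI)\leq\frac{C\ell^6}x+\sum_w\frac{C\ell}w\,\dP(E_w(b)),\qquad E_w(b)=\{|\Lambda_b-x|\leq3w,\ q\leq2w\},
\end{equation}
where $w$ runs over the powers of $2$ in $[1,x/\ell^5]$.

\textit{Step 2: a consequence of $\dP(E_w(b))\geq x^{-2}$.} Under this assumption, $E_w(b)$ meets every event of overwhelming probability. Let $\Pi$ be the projection on $V^\perp$ and $T'=T\Pi$. If $\dim V=\ell$, then $\|\xi\|^2\geq\ell/2$ w.o.p., so the smallest retained eigenvalue is at most $4w/\ell$. In all cases the eigenvalues on $V^\perp$ are at most $w$, whence $\|T'\|\leq C\sqrt w$. On $E_w(b)$, w.o.p., we have $\|\xi\|+\|T\xi\|\leq C\sqrt{w+\ell}$, and $\|Y_b\|^2\sim x$ by \eqref{BM}. Thus $\|T'\dot B\|^2\sim x$. Since $\ell\|T'\|=o(\sqrt x)$, it follows that $\|T'\|_\HS^2\sim x$.

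Cut $[0,1]$ into $M=\lfloor cx/w\rfloor$ equal blocks. The past acts on each block through a state of real dimension at most $2m$. So $T$ differs from its block-diagonal part by an operator of rank at most $2mM$, and
\[
\frac x2\leq\|T'\|_\HS^2\leq2mM\|T'\|^2+2\int_0^{1/M}|\check f|^2.
\]
For $c$ small enough, this gives $\int_0^{1/M}|\check f|^2\geq x/8$.

\textit{Step 3: replacing $a$ by $z^m$.} We keep the assumption of Step 2, and a superscript $0$ marks the objects built with $z^m$ in place of $a$. We have $1+f=(a/z^m)(1+f^0)$, and the inverse Laplace transform of $a/z^m-1$ is bounded on $[0,1]$. Step 2 thus yields
\begin{equation}\label{Short}
\int_0^{1/M}|\check f^0|^2\geq cx.
\end{equation}
Let $G=T_{z^m/a-1}$. It is the product of a bounded operator and the Volterra operator, so its singular values satisfy $s_i(G)\leq C/i$. We have $Y_b^0=Y_b+R$ with
\[
R=G(\xi+T\xi)+G(\Pi+T')\dot B,\qquad\Lambda^0_b-\Lambda_b=\|R\|^2+2\langle R,T\xi+T'\dot B\rangle+2\re\int_0^1\bar R\,\dd B.
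\]
On $E_w(b)$, w.o.p., $\|R\|\leq C\ell\sqrt w$. With \eqref{BM}, this bounds every term except $\langle R,T'\dot B\rangle$ by $C\ell^2w$. The same bound holds for $\langle G(\xi+T\xi),T'\dot B\rangle$, because $\xi$ and $T'\dot B$ are independent. The remaining quadratic form $\langle G(\Pi+T')\dot B,T'\dot B\rangle$ has standard deviation $O(w)$, and the modulus of its mean is at most
\[
C\sqrt w\sum_is_i(G)s_i(T')\leq C\sqrt w\,\big(\sqrt w\ln x+x^{-1/2}\|T'\|_\HS\big)\leq Cw\ln x,
\]
where we split the sum at $i=x$. Hence, for every $b$,
\begin{equation}\label{Ew}
\dP(E_w(b))\leq2x^{-2}+\ind_{\{b\text{ satisfies }\eqref{Short}\}}\ \dP(|\Lambda_b^0-x|\leq\ell^4w).
\end{equation}

\textit{Step 4: dilation is a change of horizon.} By Brownian scaling, $\Lambda^0_{b_s}$ has the law of $Q(s)+2\mathsf w(Q(s))$, where $Q(s)=\int_0^s|Y_b^0|^2$ and $\mathsf w$ is the Brownian motion associated with $Y^0_b$. If \eqref{Short} holds for some $b_s$ with $s\leq1$, then it holds for $b$. In that case, apply Lemma \ref{Small}(ii), with $\ell$ blocks, to each interval of a grid of mesh $\tau=\ell^5w/x$. W.o.p., $Q$ increases by at least $c\ell^5w$ on each of them. On the other hand, \eqref{BM} shows that $Q$ increases by at most $C\ell^4w$ between two times at which $|Q+2\mathsf w(Q)-x|\leq\ell^4w$. The set of such times therefore has diameter at most $2\tau$, w.o.p. By \eqref{Ew},
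\[
\int_{1/2}^1\dP(E_w(b_s))\,\dd s\leq C\ell^5w/x.
\]
Inserting this in \eqref{Dyadic} proves the first claim. For \eqref{Hull}, change $b$ into $b_s$ in the integral and average over $s$.
\end{proof}

\subsubsection{The location of the roots}
Let $r_j=1+|\lambda_j|$ and $\Pi_j=\prod_{i=1}^m\max(1,r_i/r_j)$.

\begin{lem}\label{Uj}
If $r_j\leq Cx$, then w.o.p. on $\{\Lambda_b\in\cI\}$,
\[
\|u_j\|\leq U_j:=C\sqrt x\ \Pi_j/r_j.
\]
\end{lem}
\begin{proof}
If $r_j$ is bounded, then $\|u_j\|\leq C\ell$ w.o.p., which suffices. If $r_j$ is large enough, $\phi(z)=a(z)/(z+2r_j)^m$ satisfies $|\phi(\lambda_j)|\asymp1$. Write
\[
\frac1{z-\lambda_j}=F_1\,\frac ab+F_2,\qquad F_1=\frac{\prod_{i\neq j}(z-\lambda_i)}{\phi(\lambda_j)(z+2r_j)^m},\qquad F_2=\frac{1-\phi(z)/\phi(\lambda_j)}{z-\lambda_j}.
\]
Both functions have their only pole at $-2r_j$, and both are $O(\Pi_j/(|z|+r_j))$ on the imaginary axis. The corresponding operators have norm $O(\Pi_j/r_j)$ and Hilbert--Schmidt norm $O(\Pi_j/\sqrt{r_j})$. Now $u_j=T_{F_1}Y_b+(F_1+F_2)\dot B$, and $\|Y_b\|^2\leq2x$ w.o.p. by \eqref{BM}. Since $r_j\leq Cx$, the bound follows.
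\end{proof}

Given a constant $C_0$ and integers $h+k=m$, let $\cR_k$ be the set of products $b=b_-b_+$ with $b_-\in\cR^-\subset\cP_h$ and $b_+\in\cR^+\subset\cP_k$, these sets being defined by the following conditions on the roots (for $i\neq j$):
\begin{align*}
\cR^-&:\quad\mu_j\leq-x\ell^{-C_0},\quad|\lambda_j|\leq\ell x,\quad|\lambda_i-\lambda_j|\geq x\ell^{-C_0};\\
\cR^+&:\quad\mu_j\geq\tfrac18\ln x,\quad|\lambda_j|\leq\ell^{C_0},\quad|\lambda_i-\lambda_j|\geq\ell^{-C_0}.
\end{align*}

\begin{lem}\label{Loc}
For $C_0$ large enough, the polynomials outside $\cR_{\lfloor m/2\rfloor}\cup\cR_{\lceil m/2\rceil}$ make a negligible contribution to $\fm(\Lambda\in\cI)$.
\end{lem}
\begin{proof}
We may assume that $r_j\leq Cx$ and $\|u_j\|\leq U_j$ for all $j$. Note that $\dE\|u_j\|^2$ is of order $(1+|\mu_j|)^{-1}$ for $\mu_j\leq1$, and of order $\de^{2\mu_j}/\mu_j^2$ for $\mu_j>1$. If $\mu_j>\ell$, Lemma \ref{Small}(i) gives $\|u_j\|>U_j$ w.o.p., so we may also assume that $\mu_j\leq\ell$. Let $\cJ=\{j:\mu_j>1\}$. By Hadamard's inequality, w.o.p.,
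\begin{equation}\label{Had}
D_b^{1/\beta}\leq\prod_{j=1}^m\|u_j\|\leq\ell^C\prod_{j\in\cJ}U_j\prod_{j\notin\cJ}(1+|\mu_j|)^{-1/2}.
\end{equation}
Fix $\cJ$, a dyadic range for each $r_j$ and, if $\beta=1$, the indices of the real roots. There are at most $\ell^C$ such cells, and we apply \eqref{Hull} to each of them. The supremum over $s$ only changes constants.

Consider first a non-real root, or any root if $\beta=2$. If it is in $\cJ$, it ranges over an area $O(\ell r_j)$. If not, the integral of $(1+|\mu_j|)^{-1}$ over its range is $O(\ell r_j)$. For a real root and $\beta=1$, the corresponding length is $O(\ell)$ and the integral of $(1+|\mu_j|)^{-1/2}$ is $O(\sqrt{r_j})$. So each of the $m$ roots brings a factor at most $C\ell r_j^{\beta/2}$, and the cell contributes at most
\begin{equation}\label{Cell}
\frac{\ell^C}x\bigg(x^{m/2}\prod_{j\in\cJ}\Pi_j\ \prod_{j\in\cJ}r_j^{-1/2}\prod_{j\notin\cJ}(r_j/x)^{1/2}\bigg)^{\beta}.
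\end{equation}
The function $\ln\prod_{j=1}^m\Pi_j=\sum_{i<j}|\ln r_i-\ln r_j|$ is convex in $(\ln r_j)\in[0,\ln(Cx)]^m$. Its maximum is reached at a vertex, so
\[
\prod_{j\in\cJ}\Pi_j\leq(Cx)^\kappa.
\]
We may therefore discard all the cells except those where $r_j\leq\ell^C$ for $j\in\cJ$ and $r_j\geq x\ell^{-C}$ for $j\notin\cJ$. In these cells $\prod_{\cJ}\Pi_j\leq\ell^Cx^{k(m-k)}$ with $k=|\cJ|$. Hence only $k=\lfloor m/2\rfloor$ and $k=\lceil m/2\rceil$ remain.

For $j\notin\cJ$ we now have $U_j\leq\ell^Cx^{-1/2}$, while Lemma \ref{Small}(ii) gives $\|u_j\|^2\geq c/(\ell+|\mu_j|)$ w.o.p. So we may assume that $\mu_j\leq-x\ell^{-C}$. For $j\in\cJ$ we have $U_j\geq\ell^{-C}\sqrt x$. If $\mu_j<\frac18\ln x$, this factor can be replaced by $C\ell x^{1/8}$ in \eqref{Had}, and the contribution becomes negligible. On what is left, the right-hand side of \eqref{Had} is constant up to powers of $\ell$. By \eqref{Hull}, the part where a separation condition fails contributes at most $\ell^{C-C_0}x^{N-1}$, with $C$ independent of $C_0$.
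\end{proof}

\subsubsection{Reduction to a finite-dimensional integral}
Fix $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ and $h=m-k$, so that $hk=\kappa$. For the roots of $b_+\in\cR^+$, define
\[
\alpha_j=\int_0^1\de^{\lambda_j(1-u)}\dd B_u,\qquad y_j=\frac{a(\lambda_j)\,\alpha_j}{b_+'(\lambda_j)},\qquad H=\Big(\frac1{\lambda_i+\bar\lambda_j}\Big)_{1\leq i,j\leq k},
\]
\[
Q=\sum_{i,j}H_{ij}\,y_i\bar y_j,\qquad D^+=\Big(\sqrt{\det H}\ \prod_j|\alpha_j|\Big)^\beta.
\]
These variables depend only on the projection $\xi$ of $\dot B$ on a space of real dimension $\beta k$ determined by $b_+$. Recalling \eqref{KD}, set
\[
\Lambda^*=K(b_-)+\frac Q{|b_-(0)|^2},\qquad\dd\fm^*=D^-(b_-)\,D^+\,\dd\lambda_-\,\dd\lambda_+\,\dd\dP,
\]
where $b_+\in\cR^+$ and $b_-$ ranges over \emph{all} stable elements of $\cP_h$.

For such a $b_-$, inequality \eqref{Cauchy} applied to the partial fractions of $z^h/b_--1$ gives
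\[
|\lambda_j|^h\leq\sqrt{2K|\mu_j|}\ \prod_{i\neq j}|\lambda_j+\bar\lambda_i|.
\]
Using this first for the largest root, and then for the others, we obtain
\begin{equation}\label{Kroots}
|\lambda_j|\leq CK,\qquad|\mu_j|\geq c\,|\lambda_j|^{2h}K^{1-2h}.
\end{equation}
Since $D^-\leq C\prod|\mu_j|^{-\beta/2}$, it follows that $\int_{K\leq1}D^-\dd\lambda<\infty$. Under dilation of the roots, $K$, $b_-(0)$ and $D^-\dd\lambda$ are homogeneous of degrees $1$, $h$ and $\beta h/2$. In particular $J_\beta(h,k)<\infty$.

Let $\Theta_s$ be the map which multiplies the roots of $b_-$ by $s$ and $\xi$ by $s^{h+1/2}$, and fixes $b_+$ and the rest of the noise. Then $\Lambda^*\circ\Theta_s=s\Lambda^*$. Along an orbit, $\fm^*$ has a density proportional to
\begin{equation}\label{Orbit}
s^{C_1}\exp\big(-s^{2h+1}\|\xi\|^2/2\big)
\end{equation}
for some $C_1\in\dR$ depending only on $\beta,h,k$. For $\eta>0$, let $\Omega_\eta$ be the set where $K\geq\eta\Lambda^*$ and where the roots of $b_-$ satisfy $\mu_j\leq-\eta K$ and $|\lambda_i-\lambda_j|\geq\eta K$. No condition is imposed if $h=0$. This set is invariant under $\Theta_s$.

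\begin{lem}\label{Red}
For each $\eta>0$, up to negligible terms,
\[
(1-o(1))\,\fm^*(\{\Lambda^*\in\cI\}\cap\Omega_\eta)\leq\fm(\Lambda\in\cI,\ b\in\cR_k)\leq(1+o(1))\,\fm^*(\Lambda^*\in\cI).
\]
\end{lem}
\begin{proof}
Let $b\in\cR_k$. In this proof, $i$ indexes the roots of $b_-$ and $j$ those of $b_+$. We have
\[
c_i=\frac{\lambda_i^h}{b_-'(\lambda_i)}\big(1+O(\ell^C/x)\big),\qquad c_j=\frac{a(\lambda_j)}{b_-(0)\,b_+'(\lambda_j)}\big(1+O(\ell^C/x)\big),
\]
so that $|c_i|\leq\ell^Cx$ and $|c_j|\leq\ell^Cx^{-h}$. Write
\[
u_j(t)=\alpha_j\de^{\lambda_j(t-1)}+u_j'(t),\qquad u_j'(t)=-\int_t^1\de^{\lambda_j(t-u)}\dd B_u.
\]
The kernel of $u_j'$ is bounded by $1$, so $\|u_j'\|\leq C\ell$ w.o.p. We may work on the event
\begin{equation}\label{Alpha}
\max_j|\alpha_j|\leq\ell^Cx^{h+1/2},\qquad\|\xi\|\leq\ell.
\end{equation}
Indeed, it holds w.o.p. on $\{\Lambda\in\cI\}$ by Lemma \ref{Uj}, and on $\{\Lambda^*\in\cI\}$ by \eqref{Cauchy}.

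We have $Y_b=\Psi+T'\dot B$, where $\Psi=\sum_jc_j\alpha_j\de^{\lambda_j(t-1)}$ and $T'\dot B=\sum_ic_iu_i+\sum_jc_ju_j'$. Here $\|T'\|\leq\ell^C$ and $\|T'\|_\HS^2=K(b_-)+O(\ell^C)$. By the product formula for Wiener integrals, $\int\bar u_j\dd B$ equals $\bar\alpha_j\int\de^{\bar\lambda_j(t-1)}\dd B_t$ plus a Gaussian polynomial of degree two with bounded $L^2$ norm. Therefore $\Lambda-\Lambda^*$ is the sum of
\begin{itemize}
\item a Gaussian polynomial of degree two with $L^2$ norm at most $\ell^C\sqrt x$;
\item products of the numbers $c_j\alpha_j=O(\ell^C\sqrt x)$, or of their conjugates, with Gaussian variables of variance at most $\ell^C$;
\item the difference $\|\Psi\|^2-Q/|b_-(0)|^2$, which is $O(\ell^Cx^{3/4})$ because $\de^{-2\mu_j}\leq x^{-1/4}$.
\end{itemize}
The same description holds after composition with $\Theta_s$ for $s\in[\frac12,2]$, and after taking one or two derivatives in $s$. Indeed, differentiating a coefficient or a kernel $\de^{s\lambda_it}$ costs a factor $\ell^C$, and $\Theta_s$ acts on the noise by a bounded perturbation of the identity, of rank $\beta k$. Sobolev's inequality in $s$ makes the bounds uniform. Thus, w.o.p. on \eqref{Alpha},
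\begin{equation}\label{C1}
\Lambda\circ\Theta_s-s\Lambda^*=O(x^{4/5})\quad\text{in }C^1([\tfrac12,2]).
\end{equation}

Next, consider the Gram matrix of the vectors $x^{1/2}u_i$ and $x^{-h-1/2}u_j$. The operators defining the former have norm at most $\ell^Cx^{-1/2}$. So, w.o.p. on \eqref{Alpha}, this matrix has entries $O(\ell^C)$ and is within $O(x^{-1/5})$ of the block-diagonal matrix with blocks
\[
\Big(\frac{-\beta x}{\lambda_i+\bar\lambda_{i'}}\Big)\qquad\text{and}\qquad\big(x^{-2h-1}\alpha_j\bar\alpha_{j'}H_{jj'}\big).
\]
Hence $|D_b-D^-D^+|\leq x^{-c}\,x^{\beta(k(h+1/2)-h/2)}$. The measure of $\cR_k$ for $\dd\lambda$ is at most $\ell^Cx^{\beta h}$. By \eqref{Hull}, replacing $D_b$ with $D^-D^+$ changes $\fm(\Lambda\in\cI,\,b\in\cR_k)$ by at most $\ell^Cx^{N-1-c}$.

Finally, consider an orbit segment satisfying \eqref{Alpha} and \eqref{C1}, issued from a point where $\Lambda\in\cI$ or $\Lambda^*\in\cI$. On it, the sets $\{\Lambda\in\cI\}$ and $\{\Lambda^*\in\cI\}$ are two intervals of length $(1+o(1))\delta/x$, within $O(x^{-1/5})$ of $s=1$. By \eqref{Orbit}, their masses have ratio $1+o(1)$. The exceptional points have mass $O(x^{-M})$ for every $M$, since the weights and the volumes involved are polynomial in $x$. Integrating over the orbits gives the upper bound. It also gives the lower bound because, by \eqref{Kroots}, $b_-\in\cR^-$ on $\Omega_\eta\cap\{x/2\leq\Lambda^*\leq2x\}$ for large $x$.
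\end{proof}

\subsubsection{The explosive roots}
Let $L=(h+\frac12)\ln x$ and $\nu(k)=\beta k(h+1)-k'=\beta\kappa+\lceil\beta k/2\rceil$.

\begin{lem}\label{Expl}
For fixed $u>0$ and $q=ux^{2h+1}$,
\[
\int_{\cR^+}\dE\big[D^+\ind_{\{Q\leq q\}}\big]\,\dd\lambda\ \sim\ I_\beta(h,k)\,L^{-\nu(k)}\,v_{\beta k}\,q^{\beta k/2}.
\]
\end{lem}
\begin{proof}
There is nothing to prove if $k=0$. We first look for a dominating function. By \eqref{Cauchy}, $Q\leq q$ implies
\[
|\alpha_j|\leq\sqrt{\mu_j}\,V_j,\qquad V_j=C\sqrt q\ |\lambda_j|^{-m}\prod_{i\neq j}(|\lambda_i|+|\lambda_j|).
\]
Also $D^+\leq\prod(|\alpha_j|/\sqrt{\mu_j})^\beta$, and $\alpha_j$ is Gaussian with variance of order $\de^{2\mu_j}/\mu_j$. We apply H\"older's inequality to the $k$ factors. We use the moments of $\alpha_j$ when $\de^{\mu_j}\leq\mu_jV_j$, and Lemma \ref{Small}(i) otherwise. This gives
\begin{equation}\label{Dom}
\dE\big[D^+\ind_{\{Q\leq q\}}\big]\leq C\prod_{j=1}^kV_j^\beta\,\exp\big(-c\,|\mu_j-\ln(\mu_jV_j)|\big).
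\end{equation}
On $\cR^+$ we have $\ln(\mu_jV_j)=L+O(\ln L)$. Since $\de^{-c\sqrt L}$ is smaller than any power of $1/\ell$, we may restrict the integral to $|\mu_j-L|\leq\sqrt L$ for all $j$. In this range, for given imaginary parts, $\ln(\mu_jV_j)$ varies by $o(1)$ only. The exponential factors in \eqref{Dom} thus have a bounded integral over the real parts.

Write the imaginary parts as $Lt_j$, with $|t_1|\leq\dots\leq|t_k|$. Since $2(k-1)-m\leq-1$,
\[
\prod_jV_j\leq Cq^{k/2}L^{-k(h+1)}\prod_j(1+|t_j|)^{2(j-1)-m}\leq Cq^{k/2}L^{-k(h+1)}\prod_j(1+|t_j|)^{-1}.
\]
In the $\beta$-th power of the last product, each free variable $t_j$ has exponent $-2$, so this function is integrable. The same bound shows that $I_\beta(h,k)<\infty$. Each free imaginary part brings a factor $L$. Hence, for $\beta=1$, only the configurations with the maximal number $k'$ of conjugate pairs contribute to the leading order. They have one real root if $k$ is odd, and none otherwise.

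By Fubini's theorem, the integral over the $k'$ free imaginary parts equals $(L/2\pi)^{k'}$ times the integral over $t$ of the integral over the box of side $2\pi$ centered at $Lt$. By dominated convergence, it suffices to treat a fixed $t$ with distinct coordinates. In such a box, $\lambda_j/L\to1+it_j$. So $LH$ tends to a positive definite matrix, and the vector $(\sqrt L\,\de^{-\lambda_j}\alpha_j)_j$ tends in law to a non-degenerate Gaussian vector $Z$. Moreover,
\[
D^+=\bigg(\frac{\prod_{i<j}|\lambda_i-\lambda_j|^2}{\prod_j|a(\lambda_j)|}\bigg)^{\beta}\Big(\sqrt{\det H}\ \prod_j|y_j|\Big)^\beta,
\]
and the first factor is equivalent to $L^{-\beta k(h+1)}$ times the integrand of $I_\beta(h,k)$.

Write $\lambda_j=\lambda_j^\circ+\eta_j$, where $\lambda_j^\circ$ has imaginary part $Lt_j$ and its real part is the value of $\ln(\mu_jV_j)$ at the point $(L+iLt_j)_j$. Along subsequences, for each fixed $\eta$, the vector $(y_j/\sqrt{qL})_j$ converges in law to $(\varrho_jZ_j\de^{\eta_j})_j$, with non-zero constants $\varrho_j$ independent of $\eta$. The bound \eqref{Dom} allows us to pass to the limit in the integral over $\eta$. We then fix $Z$ and change variables from $\eta$ to $y$. A non-real $\eta_j$ runs over a horizontal strip of height $2\pi$, so $y_j$ covers the plane once, with Jacobian $|y_j|^2$. A real $\eta_j$ runs over $\dR$, so $y_j$ covers a half-line, with Jacobian $|y_j|$.

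These Jacobians absorb $\prod|y_j|^\beta$. What remains is $(\det H)^{\beta/2}$ times the volume of the ellipsoid $\{Q\leq q\}$, which equals $v_{\beta k}q^{\beta k/2}$. If there is a real root, only half of the ellipsoid is covered. The result depends neither on $Z$ nor on the subsequence. It remains to divide by $k'!$ because the roots are unordered and, if $\beta=1$, by $2^{k'}$ because $t_j$ and $-t_j$ describe the same pair. This gives the constant $I_\beta(h,k)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{Cont}}\label{SecEnd}
Fix $u>0$, scale the roots of $b_-$ by $x$, and apply Lemma \ref{Expl} with $q=|b_-(0)|^2(ux-K)$. By \eqref{Kroots}, $q\leq Cx^{2h+1}$, so monotonicity in $q$ provides a dominating function. We obtain
\begin{align*}
\fm^*(\Lambda^*\leq ux)&\sim\frac{I_\beta(h,k)\,v_{\beta k}}{L^{\nu(k)}}\int_{K\leq ux}|b_-(0)|^{\beta k}(ux-K)^{\beta k/2}D^-\,\dd\lambda\\
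&=\frac{(2\pi)^{d/2}\,I_\beta(h,k)\,J_\beta(h,k)}{L^{\nu(k)}}\ \frac{(ux/2)^N}{\Gamma(N+1)}.
\end{align*}
For the last equality, the integral is homogeneous of degree $N$ in $ux$, and the constant is identified by taking the Laplace transform at $\frac12$. The same equivalent holds on $\Omega_\eta$, with an extra factor which does not depend on $u$ and tends to $1$ as $\eta\to0$.

By \eqref{Orbit}, the image of $\fm^*$ under $\Lambda^*$ has a density $g$ such that $y^{-C_1}g(y)$ is non-increasing. This remains true on the invariant set $\Omega_\eta$. Comparing $g$ on $\cI$ with its averages over $[(1-\epsilon)x,x]$ and $[(1+\epsilon)x,(1+2\epsilon)x]$, we see that the above equivalents may be differentiated at $u=1$. Lemma \ref{Red} then gives, up to a negligible term,
\[
\fm(\Lambda\in\cI,\ b\in\cR_k)=(1+o(1))\,\delta\,\frac{(2\pi)^{d/2}\,I_\beta(h,k)\,J_\beta(h,k)}{L^{\nu(k)}}\,\frac{x^{N-1}}{2^N\Gamma(N)}.
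\]
The exponent $\nu(k)$ equals $\nu_{\beta,m}$ for the values of $k$ retained in \eqref{Const}, and is larger for the other value, if there is one. Together with Lemma \ref{Loc}, this proves \eqref{Local}.

Put $F(y)=C_{\beta,m}(\ln y)^{-\nu_{\beta,m}}(y/2)^{N-1}\de^{-y/2}/\Gamma(N)$. The measure $\fm$ does not depend on $x$, and $\delta$ is arbitrary. So \eqref{Key} and \eqref{Local} show that, as $y\to\infty$,
\begin{equation}\label{Mom}
\dE\big[(W_a-y)_+^r\big]\sim2^r\,\Gamma(r+1)\,F(y)
\end{equation}
for $r=d/2$. The identity
\[
\int_y^\infty(u-y)^{d/2-1}(W_a-u)_+^{d/2}\,\dd u=\frac{\Gamma(d/2)\,\Gamma(d/2+1)}{\Gamma(d+1)}\,(W_a-y)_+^d
\]
then gives \eqref{Mom} for $r=d$. If \eqref{Mom} holds for an integer $r\geq1$, the convex functions $u\mapsto\dE[(W_a-y-u)_+^r]/F(y)$ converge to $2^rr!\,\de^{-u/2}$. Their right derivatives converge too, which is \eqref{Mom} for $r-1$. We end with $\dP(W_a>y)\sim F(y)$. As $2N=\beta(m+\lfloor m^2/2\rfloor)$, the theorem is proved.\hfill\qed

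\subsubsection{Proof of Theorem \ref{Main}}\label{SecDisc}
We need a quantitative version of the invariance principles of \cite{CW88,Jeg}. Assume that $\sigma=1$. A random quantity is called \emph{small} if it is $O(n^{-c})$ outside an event of probability $O(\exp(-n^c))$, for some $c>0$ depending only on $p$. We use two published results.
\begin{itemize}
\item The Hanson--Wright inequality \cite{RV}. Under \ref{H1}, a quadratic form in $\veps$ with matrix $O$ deviates from its mean by more than $y\|O\|_\HS$ with probability at most $C\de^{-cy}$.
\item Zaitsev's strong approximation \cite{Zai}. Let $\eta_1,\dots,\eta_M$, $M\geq2$, be independent centered vectors of fixed dimension, with identity covariance and $\dE\,\de^{c\|\eta_i\|}\leq C$. They can be coupled with independent standard Gaussian vectors so that the maximal distance between the partial sums exceeds $C'(\ln M+y)$ with probability at most $\de^{-y}$.
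\end{itemize}

\textit{A basis of regressors.} The variable $\wh\sigma_n^2W_n$ is the squared norm of the projection of $(\veps_t)_{t\leq n}$ on the span of the $p$ lagged series. By \ref{H3}, the eigenvalues of $A_n$ near $\zeta\in\cZ$ are $\zeta\exp(c_{\zeta,i}/n)$, with bounded $c_{\zeta,i}$ depending on $n$. Let $a_\zeta(z)=\prod_i(z-c_{\zeta,i})$, which is real if $\zeta=\pm1$. By partial fractions, the complexified span is generated by the following series.
\begin{itemize}
\item The $p_0$ lags of the autoregression driven by $\veps$ whose eigenvalues are the stable ones. We normalize them by their stationary covariance, which has a positive definite limit, and call $\Psi_t$ the resulting vector.
\item For $\zeta\in\cZ$ and $1\leq j\leq m_\zeta$, the image of $\veps$ under the filter $z^j\prod_{i\leq j}(1-\zeta\de^{c_{\zeta,i}/n}z)^{-1}$, together with its conjugate if $\beta_\zeta=2$.
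\end{itemize}
Comparing convolutions with their Riemann sums, we see that the latter series is proportional to $\zeta^tU_{\zeta,j}(t)$, where
\[
U_{\zeta,j}(t)=\frac1{\sqrt n}\sum_{s<t}\Big(\check f_{\zeta,j}\Big(\frac{t-s}n\Big)+O\Big(\frac1n\Big)\Big)\zeta^{-s}\veps_s,\qquad f_{\zeta,j}=\prod_{i\leq j}\frac1{z-c_{\zeta,i}},
\]
with deterministic $O(1/n)$ terms. The $f_{\zeta,j}$ are obtained from the $z^{m_\zeta-i}/a_\zeta$ by a bounded unitriangular change of basis.

\textit{The coupling.} Cut the sample into blocks of length $\lfloor\sqrt n\rfloor$; the last incomplete block has a small contribution to all the sums below. Let $\tilde\Psi_t$ be $\Psi_t$ computed from the noise of the current block only. By Hanson--Wright, $n^{-1/2}\sum(\Psi_t-\tilde\Psi_t)\veps_t$ is small. For each block, form the normalized sum of the vectors $((\sqrt{\beta_\zeta}\,\zeta^{-t}\veps_t)_{\zeta\in\cZ},\tilde\Psi_t\veps_t)$. Seen as real vectors, these sums are independent and centered, with bounded exponential moments and covariance $I+O(n^{-1/2})$. We standardize them and apply Zaitsev's theorem. This provides independent Brownian motions $B^\zeta$ and an independent standard Gaussian vector $Z\in\dR^{p_0}$ such that
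\[
\sup_{u\leq1}\Big|\sqrt{\beta_\zeta/n}\sum_{t\leq nu}\zeta^{-t}\veps_t-B^\zeta_u\Big|\qquad\text{and}\qquad\frac1{\sqrt n}\sum_{t\leq n}\Psi_t\veps_t-Z
\]
are small, say with exponent $c_1$. Summation by parts shows that $\sqrt{\beta_\zeta}\,U_{\zeta,j}(t)-f_{\zeta,j}\dot B^\zeta(t/n)$ is small, uniformly in $t$.

\textit{Gram matrix and scores.} It follows that the diagonal block $n^{-1}\sum_tU_{\zeta,i}\bar U_{\zeta,j}$ of the Gram matrix differs from its continuous counterpart by a small term. The matrix $n^{-1}\sum\Psi_t\Psi_t^T-I$ is small by Hanson--Wright. The off-diagonal blocks are small as well. Indeed, the oscillation of $U_{\zeta,j}$ on each time block is small, and so are the averages on a time block of $\zeta^{-t}\Psi_t$ and of $(\zeta\bar\zeta')^t$, for distinct unit roots $\zeta,\zeta'$. Finally,
\[
\frac{\beta_\zeta}{\sqrt n}\sum_t\bar U_{\zeta,j}(t)\,\zeta^{-t}\veps_t-\int_0^1\overline{f_{\zeta,j}\dot B^\zeta}\ \dd B^\zeta
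\]
is small. To see it, freeze both integrands at the left ends of $\lfloor n^{c_1/2}\rfloor$ equal intervals. The two errors are centered quadratic forms of Hilbert--Schmidt norm $O(n^{-c_1/4})$, and the frozen sums differ by a small term because of the coupling.

Apply Lemma \ref{Apriori} with $x=n^\gamma$. Outside an event of probability $O(\exp(-n^\gamma))$, the continuous Gram matrices, their inverses and the scores are bounded by $n^{C\gamma}$, where $C$ depends only on $p$. Also, $\wh\sigma_n^2=n^{-1}(\sum\veps_t^2-\wh\sigma_n^2W_n)$, and $n^{-1}\sum\veps_t^2-1$ is small. Hence, if $\gamma$ is small enough,
\begin{equation}\label{Coupling}
\dP\big(|W_n-\tilde W_n|>n^{-\gamma}\big)=O(\exp(-n^\gamma)),\qquad\tilde W_n=\|Z\|^2+\sum_{\zeta\in\cZ}W_{a_\zeta},
\end{equation}
and the terms of $\tilde W_n$ are independent. When $\beta_\zeta=2$, the roots $\zeta$ and $\bar\zeta$ each contribute $\frac12W_{a_\zeta}$.

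\textit{Conclusion.} A random variable $W\geq0$ satisfies $\dP(W>y)\sim C(\ln y)^{-\nu}\,\dP(\chi^2_r>y)$ if and only if, for every $\delta>0$,
\[
\dE\big[\de^{W/2}\,\ind_{\{y<W\leq y+\delta\}}\big]\sim\frac{\delta\,C}{(\ln y)^{\nu}}\,\frac{y^{r/2-1}}{2^{r/2}\,\Gamma(r/2)}.
\]
This property is preserved by independent sums: the constants $C$ multiply, and the exponents $\nu$ and $r>0$ add (see also Cline \cite{Cli}). Indeed, the part where both terms exceed $\epsilon y$ is a Riemann sum for a beta integral, and the rest has relative size $O(\epsilon^{\min(r,r')/2})$. The polynomials $a_\zeta$ stay bounded, so Theorem \ref{Cont} gives
\[
\dP(\tilde W_n>y)\sim C_A\,(\ln y)^{-\nu_A}\,\dP(\chi^2_{p_A}>y)
\]
as $y\to\infty$, uniformly in $n$. We take $y=x_n\pm n^{-\gamma}$ and use \eqref{Coupling}, whose error term is $O(\de^{-x_n})$.\hfill\qed

\end{document}
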